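# A short proof of ergodic convergence for the double backward method with distinct indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$, $B$ and $A+B$ be maximal monotone operators in a real Hilbert space, and suppose that $A+B$ has a zero. Altwaijry, Chebbi and Xu proved that if the resolvents of $A$ and $B$ are applied alternately, with positive indices in $\ell^2\setminus\ell^1$ whose differences are in $\ell^1$, then the weighted averages of the iterates converge weakly to a zero of $A+B$. We give a short, self-contained proof that needs no lemma on recursive inequalities. We also show that the averages tend to infinity in norm if the maximal monotone sum has no zero, and that the convergence theorem fails without maximality of the sum.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K05.

*Key words and phrases.* Maximal monotone operator, resolvent, splitting, weighted averages, weak convergence.

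## 1. Introduction

Let $H$ be a real Hilbert space, and suppose that a maximal monotone operator in $H$ is given as the sum of two maximal monotone operators $A$ and $B$. We write $S$ for the solution set of the inclusion

$$0\in (A+B)x. \tag{1.1}$$

Splitting methods solve (1.1) by working with one summand at a time. The Peaceman–Rachford and Douglas–Rachford methods [7] do so through reflected resolvents. The double backward method simply composes the resolvents: from any $x^0\in H$ and positive indices $\lambda_n,\mu_n$, it computes

$$x^n=J_B^{\mu_n}J_A^{\lambda_n}x^{n-1},\qquad n\ge1. \tag{1.2}$$

These iterates need not converge, and one studies their averages

$$z^n=\frac1{s_n}\sum_{k=1}^n\lambda_kx^k,\qquad s_n=\sum_{k=1}^n\lambda_k. \tag{1.3}$$

Suppose that $S\neq\emptyset$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Passty [9] proved that $\{z^n\}$ converges weakly to a point of $S$ when $\mu_n=\lambda_n$. His approach has since been adapted to penalized [3] and stochastic [4] iterations, and to extended sums [6]. Altwaijry, Chebbi and Xu [1, Theorem 3.4] showed that equality of the indices can be relaxed to $\{\lambda_n-\mu_n\}\in\ell^1$.

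The proof in [1], the only one we know for distinct indices, first combines estimates for the two resolvent steps, keeping track of their increments in order to absorb a cross term. It then converts the mismatch of the indices into a multiplicative error, solves the resulting implicit recursion, and applies a convergence lemma of Tan and Xu [11].

We replace this part of the argument by two observations. First, if the usual resolvent inequality is written with a free shift vector, the two steps chain directly and no increments appear. Second, both error terms are summable multiples of

$$\rho_n=\sqrt{1+\|x^n-u\|^2}.$$

For $u\in S$, factoring a difference of squares then gives $\rho_n\le\rho_{n-1}+\varepsilon_n$ with $\sum\varepsilon_n<\infty$. Boundedness and convergence of the distances follow together, because a nonincreasing positive sequence has a limit.

We conclude, as do [1] and [9], by using maximality of the sum and Opial's uniqueness argument [8]. These last steps are classical, and we write them out in full.

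## 2. Preliminaries

For a multivalued operator $M$ in $H$, let $\mathrm{gph}(M)=\{(u,m):m\in Mu\}$ and $\mathrm{dom}(M)=\{u:Mu\ne\emptyset\}$.

**Definition 2.1.** We call $M$ *monotone* if $\langle m-m',u-u'\rangle\ge0$ for any two pairs $(u,m)$, $(u',m')$ in its graph. It is *maximal monotone* if, in addition, no pair can be added to its graph without losing this property.

In particular, if $M$ is maximal monotone and $z\in H$, then

$$\langle m,z-u\rangle\le0\ \text{ for all }(u,m)\in\mathrm{gph}(M)\quad\Longrightarrow\quad 0\in Mz. \tag{2.1}$$

For such an operator and $t>0$, the resolvent $J_M^t=(I+tM)^{-1}$ is single-valued and defined on all of $H$ (see [5]). Thus (1.2) is well defined, and $w=J_M^tx$ means that $(x-w)/t\in Mw$.

We use two further textbook facts. A bounded sequence in $H$ has a weakly convergent subsequence, so it converges weakly if it has only one weak cluster point. And if $s_n\to\infty$, the averaging in (1.3) takes convergent sequences to sequences with the same limit.

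## 3. The Double Backward Method

The following form of the resolvent inequality is the only lemma we need. Its case $q=0$ is standard.

**Lemma 3.1.** *Let $M$ be maximal monotone, $m\in Mu$, $t>0$ and $w=J_M^tx$. Then, for every $q\in H$,*

$$\|w-u\|^2+2\langle q+tm,w-u\rangle\le\|x-u+q\|^2.$$

*Proof.* Monotonicity gives $\langle tm,w-u\rangle\le\langle x-w,w-u\rangle$. Hence the left side is at most $2\langle x-u+q,w-u\rangle-\|w-u\|^2\le\|x-u+q\|^2$. $\square$

We now prove the theorem of Altwaijry, Chebbi and Xu, which contains Passty's convergence theorem as the case $\mu_n=\lambda_n$.

**Theorem 3.2.** *Let $A$, $B$ and $A+B$ be maximal monotone, with $S\neq\emptyset$. Let $\{\lambda_n\}$ and $\{\mu_n\}$ be positive sequences such that*

$$\sum_{n=1}^\infty\lambda_n=\infty,\qquad \sum_{n=1}^\infty\lambda_n^2<\infty,\qquad \sum_{n=1}^\infty|\lambda_n-\mu_n|<\infty. \tag{3.1}$$

*Then, for every $x^0\in H$, the averages $\{z^n\}$ given by (1.2) and (1.3) converge weakly to a point of $S$.*

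*Proof.* Take any $u,a,b$ with $a\in Au$ and $b\in Bu$. Apply Lemma 3.1 to $B$ with $q=\lambda_na$, and then, after expanding the square, to $A$ with $q=0$:

$$
\begin{aligned}
\|x^n-u\|^2+2\langle\lambda_na+\mu_nb,x^n-u\rangle
&\le\|J_A^{\lambda_n}x^{n-1}-u+\lambda_na\|^2\\
&\le\|x^{n-1}-u\|^2+\lambda_n^2\|a\|^2.
\end{aligned}\tag{3.2}
$$

Put

$$\rho_n=\sqrt{1+\|x^n-u\|^2},\qquad \varepsilon_n=\lambda_n^2\|a\|^2+2|\lambda_n-\mu_n|\,\|b\|,$$

so that $\sum\varepsilon_n<\infty$. Since $\rho_n$ bounds both $1$ and $\|x^n-u\|$, inequality (3.2) gives

$$\rho_n^2-\rho_{n-1}^2+2\lambda_n\langle a+b,x^n-u\rangle\le\varepsilon_n\rho_n. \tag{3.3}$$

If $u\in S$, choose $a,b$ with $a+b=0$ and divide (3.3) by $\rho_n+\rho_{n-1}$ to get $\rho_n-\rho_{n-1}\le\varepsilon_n$. The positive sequence $\rho_n+\sum_{k>n}\varepsilon_k$ is therefore nonincreasing. Hence $\|x^n-u\|$ converges for every $u\in S$. As $S\neq\emptyset$, both $\{x^n\}$ and $\{z^n\}$ are bounded.

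Returning to arbitrary $a\in Au$ and $b\in Bu$, sum (3.3) to obtain

$$2s_n\langle a+b,z^n-u\rangle\le\rho_0^2+\sum_{k=1}^n\varepsilon_k\rho_k. \tag{3.4}$$

The right side is bounded because $\{x^n\}$ is, while $s_n\to\infty$. Thus every weak cluster point $z$ of $\{z^n\}$ satisfies $\langle a+b,z-u\rangle\le0$. By (2.1) for $A+B$, it belongs to $S$.

Finally, let $z$ and $z'$ be two such cluster points. Both lie in $S$, so

$$2\langle x^n,z-z'\rangle=\|x^n-z'\|^2-\|x^n-z\|^2+\|z\|^2-\|z'\|^2$$

converges, and so do its averages $2\langle z^n,z-z'\rangle$. Taking the limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{z^n\}$ therefore converges weakly to a point of $S$. $\square$

**Remark 3.3.** The hypotheses are equivalent to those of [1, Theorem 3.4]. The condition $\{\mu_n\}\in\ell^2\setminus\ell^1$ listed there follows from (3.1). Maximality of $A+B$ is not repeated in that statement, but it belongs to the setting of [1, Section 1] and is invoked in the proof. Example 3.6 below shows that it cannot be omitted.

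**Remark 3.4.** Inequality (3.2) is the estimate reached in [1] through (3.7)–(3.14). Passing from squares to their roots is a familiar device in proofs of Gronwall-type bounds; see [5, Lemme A.5] and [2, Lemma 5.2]. Such a bound is ordinarily used to establish boundedness, and a second argument then gives convergence, as in [10, Section 3.2]. Here the constant $1$ in $\rho_n$ merges the two errors, so a single division gives both conclusions.

The same division also handles an inconsistent inclusion. For equal indices, the next result goes back to Passty [9].

**Theorem 3.5.** *Let $A$, $B$ and $A+B$ be maximal monotone, and let the positive indices satisfy (3.1). If $S=\emptyset$, then $\|z^n\|\to\infty$.*

*Proof.* Inequalities (3.3) and (3.4) do not require $S\ne\emptyset$. For any $a\in Au$ and $b\in Bu$, dividing (3.3) by $\rho_n+\rho_{n-1}$ gives

$$\rho_n-\rho_{n-1}\le\varepsilon_n+2\lambda_n\|a+b\|.$$

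Hence $\rho_n\le Ks_n$ for some constant $K$ and all $n\ge1$. By (3.4),

$$2\langle a+b,z^n-u\rangle\le\frac{\rho_0^2}{s_n}+K\sum_{k=1}^n\varepsilon_k\frac{s_k}{s_n},$$

and the right side tends to $0$ by dominated convergence. By (2.1), any weak cluster point of $\{z^n\}$ would lie in $S$. Thus $\{z^n\}$ has no bounded subsequence. $\square$

**Example 3.6.** Theorem 3.2 fails if only $A$ and $B$ are assumed maximal, even for $H=\mathbb R^2$ and $\lambda_n=\mu_n=1/n$.

Let $A$ be the normal cone operator of $\mathbb R\times\{0\}$, so that each $J_A^\lambda$ is the projection onto this line. Define $B_0$ by

$$B_0(0,0)=(0,0),\qquad B_0(\xi,t^2)=(2t,-\xi/t)\quad(\xi,t>0).$$

For $p=(\xi,t^2)$ and $p'=(\eta,r^2)$ with $\xi,t,\eta,r>0$, we have

$$\langle B_0p,p\rangle=\xi t,\qquad \langle B_0p-B_0p',p-p'\rangle=(t-r)^2\Big(\frac\xi t+\frac\eta r\Big).$$

So $B_0$ is monotone, and by Zorn's lemma it has a maximal monotone extension $B$. The origin lies in $S$. On the other hand, $(\xi,0)\notin\mathrm{dom}(B)$ for $\xi>0$. Indeed, if $(b_1,b_2)\in B(\xi,0)$, monotonicity against the point $(\xi,t^2)$ would force $b_2\le-\xi/t$ for every $t>0$.

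Start from $x^0=(\xi_0,0)$ with $\xi_0=27$. Given $\xi_{n-1}>0$, let $t_n>0$ solve $nt_n^3+2t_n/n=\xi_{n-1}$, and put $\xi_n=nt_n^3$. Then

$$(\xi_n,t_n^2)+\tfrac1nB_0(\xi_n,t_n^2)=(\xi_{n-1},0),$$

so $x^n=(\xi_n,t_n^2)$ by induction. Since $0<\xi_n<\xi_{n-1}\le27$, we have $t_n\le3n^{-1/3}$, and therefore

$$\sum_{n=1}^\infty(\xi_{n-1}-\xi_n)\le6\sum_{n=1}^\infty n^{-4/3}\le24.$$

Thus $x^n$, and hence $z^n$, converges to a point $(\xi,0)$ with $\xi\ge3$. This point is not in $S$.
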